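\documentclass[a4paper,11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{{\bf The constant objective value property under a budget constraint:
a dichotomy for finite-valued constraint satisfaction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
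Let $f$ be an instance of a valued constraint satisfaction problem over a fixed
finite language $\Gamma$ of finite-valued functions on a finite domain $D$. Call
$x$ feasible if $f(x)$ stays within a given budget. We ask whether a cost
function $c$, given as a sum of terms in at most $k$ variables each, takes the
same value on all feasible solutions.

If $\Gamma$ has an idempotent symmetric binary fractional polymorphism, then for
every fixed $k$ we compute in polynomial time a test set that answers this
question for all budgets and all such $c$, over every field. For every other
$\Gamma$ the question is NP-hard when $k>|D|$.

In the tractable case, test sets also solve the problem of minimizing $f$
subject to $c(x)\neq0$, or subject to a fixed number of congruences modulo a
fixed prime power. In particular, every tractable finite-valued core language
remains tractable under such congruences. This was previously known for
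submodular set functions. The main step is a pinning theorem, which shows that
the constrained optimum can be found by fixing a bounded number of variables
and dropping the side constraint.
\end{abstract}


\section{Introduction}\label{sec:intro}

We consider problems in which each of $n$ variables receives a label from a
finite set $D$ of size $d$. We write $[n]=\{1,\ldots,n\}$. For $x\in D^n$ and
$I\subseteq[n]$, the restriction of $x$ to $I$ is denoted by $x_I$.

\begin{definition}
Let $\K$ be a field. A cost function $c\colon D^n\to\K$ has \emph{order $k$} if
it is a sum of functions each of which depends on at most $k$ variables. It has
the \emph{constant objective value property} (COVP) on a set
$\F\subseteq D^n$ if $c(x)=c(y)$ for all $x,y\in\F$.
\end{definition}

Order 1 gives the usual sum objective function on the ground set $[n]\times D$.
In the terminology of \'Custi\'c and Klinz~\cite{CK}, functions of order $k$
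are the sum-decomposable arrays with parameters $n$ and $k$. Orders add up
when functions are multiplied.

Our feasible sets are given by a budget constraint.

\begin{definition}
A \emph{\textup{(}finite-valued\textup{)} language} $\Gamma$ is a finite set of
functions $\gamma\colon D^r\to\Q$, where $r$ may depend on $\gamma$. An
\emph{instance} of $\Gamma$ is a function $f\colon D^n\to\Q$ given as a
nonnegative rational combination of terms $\gamma(x_{i_1},\ldots,x_{i_r})$ with
$\gamma\in\Gamma$. Variables may be repeated within a term. The problem of
minimizing instances of $\Gamma$ is the \emph{valued constraint satisfaction
problem} VCSP$(\Gamma)$. For a budget $\beta$ we put
\[\F(f,\beta)=\{x\in D^n\colon f(x)\le\beta\}.\]
\end{definition}

Examples of such sets are the cuts of capacity at most $\beta$ in a network and
the solutions of a knapsack constraint. The second example shows that
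optimizing $c$ over $\F(f,\beta)$ is NP-hard even for very simple languages. So
the COVP cannot be tested by comparing a minimum with a maximum.

Our aim is to determine the languages for which the COVP on $\F(f,\beta)$ can
nevertheless be recognized efficiently. If $\lambda$ is the value of $c$ at a
minimizer of $f$, then the COVP holds exactly as long as the budget admits no
point with $c(x)-\lambda\ne0$. We are thus led to problems of the form
\begin{equation}\label{eq:P}
\min\{f(x)\colon x\in D^n,\ c(x)\neq0\}.
\end{equation}
Over the field with two elements these include minimization under a parity
constraint. The answer will be expressed in the following terms.

\begin{definition}
An $m$-ary \emph{fractional polymorphism} of $\Gamma$ is a probability
distribution $\omega$ on operations $w\colon D^m\to D$ such that
\[\E_{w\sim\omega}\,\gamma\bigl(w(x^1,\ldots,x^m)\bigr)\le
\frac1m\sum_{j=1}^m\gamma(x^j)\]
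for all $\gamma\in\Gamma$ and all arguments $x^1,\ldots,x^m$ of $\gamma$. Here
$w$ is applied coordinatewise. It is \emph{symmetric} if all operations in its
support are invariant under permuting their arguments, and \emph{idempotent} if
they all satisfy $w(a,\ldots,a)=a$.

We say that $\Gamma$ has \emph{property $M$} if it has an idempotent symmetric
binary fractional polymorphism. We call $\Gamma$ a \emph{core} if its unary
fractional polymorphisms are supported on injective maps.
\end{definition}

Languages of submodular functions on any finite lattice have property $M$:
choose the meet or the join with probability $1/2$ each. So do languages of
bisubmodular or skew bisubmodular functions~\cite{HKP}. Thapper and
\v{Z}ivn\'y~\cite{TZ} proved that, unless P${}={}$NP, a core is tractable if
and only if it has property $M$. This covers, for example, the tractable
minimum 0-extension problems of Hirai~\cite{Hir}.
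\medskip

{\bf Related results.}
Cost functions with the COVP correspond to admissible transformations, that is,
to changes of the costs that shift all objective values by the same amount.
They were described for the travelling salesman problem by
Berenguer~\cite{Ber}, see also~\cite{GLS85}. \'Custi\'c and Klinz~\cite{CK}
proposed to study the COVP for combinatorial optimization problems in general,
and treated assignment, transportation, spanning tree, path and matching
problems. The equivalent question about the dimension of multi-index assignment
polytopes is studied by Bulutoglu~\cite{Bul} and Lee~\cite{Lee}. In~\cite{CK}
the planar transportation problem illustrates how a characterization can fail
when the feasible set depends on numerical data in an irregular way.

On the solution set of an ordinary constraint satisfaction problem, recognizing
the COVP for costs of fixed order amounts to bounded-degree ideal membership.
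This problem was studied by Mastrolilli~\cite{Mas} and by Bulatov and
Rafiey~\cite{BR}, and a dichotomy over $\Q$ was recently proved in~\cite{IMP}.
These results use that the solution set is closed under polymorphisms. The sets
$\F(f,\beta)$ have no such closure property in general.

For problem \eqref{eq:P} the line of work starts with the minimum odd cut
algorithm of Padberg and Rao~\cite{PR}. It was extended to submodular functions
by Gr\"otschel, Lov\'asz and Schrijver~\cite{GLS88} and by Goemans and
Ramakrishnan~\cite{GR}. The closest predecessor of the present paper is the
following result.

\begin{theorem}[N\"agele, Sudakov and Zenklusen~\cite{NSZ}]\label{thm:nsz}
For every fixed prime power $m$, a submodular set function can be minimized in
polynomial time over the sets whose cardinality has a given residue modulo $m$.
\end{theorem}

Their algorithm guesses a bounded number of elements inside and outside an
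optimal set, and ours follows the same pattern. Brakensiek, Gopi and
Guruswami~\cite{BGG} recast the analysis in terms of polynomials and classified
Boolean satisfiability problems with a congruence modulo a prime power. They
also raised the question of larger domains.
\medskip

{\bf Results and organization of the paper.}
Our main result is the following dichotomy. Throughout, NP-hardness refers to
polynomial-time Turing reductions.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite-valued language on $D$, and let $k\ge1$ be fixed.
\begin{itemize}
\item[(i)] Suppose that $\Gamma$ has property $M$. From an instance $f$ one can
compute in polynomial time a set $\T\subseteq D^n$ such that the following
holds for every field $\K$ and every $c\colon D^n\to\K$ of order $k$.
\begin{itemize}
\item[(a)] If \eqref{eq:P} is feasible, then $\T$ contains an optimal solution
of \eqref{eq:P}.
\item[(b)] For every $\beta$, the function $c$ has the COVP on $\F(f,\beta)$ if
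and only if it has the COVP on $\T\cap\F(f,\beta)$.
\end{itemize}
\item[(ii)] Suppose that $\Gamma$ does not have property $M$, and that $k>d$ or
$\Gamma$ is a core. Then it is NP-hard to solve \eqref{eq:P}, and NP-hard to
recognize the COVP on $\F(f,\beta)$, for costs of order $k$ over any fixed
field.
\end{itemize}
\end{theorem}

The running time in (i) is polynomial for fixed $\Gamma$ and $k$, with an
exponent that is linear in $k$ but very large in terms of $d$.

The analysis behind Theorem~\ref{thm:nsz} uses that intersections of suitably
chosen cheap sets are again cheap. A fractional polymorphism only bounds the
\emph{expected} value of a random combination of two points. When many points
are combined, the number of possible outcomes is unbounded, and we do not know
which of them is cheap. Section~\ref{sec:pin} overcomes this difficulty and
proves the pinning theorem. In Section~\ref{sec:dich} we deduce
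Theorem~\ref{thm:main}. Section~\ref{sec:cong} contains the consequences for
congruence constraints, for the smallest objective values and for admissible
transformations.


\section{A pinning theorem}\label{sec:pin}

\subsection{Tools}

We rely on two published results.

\begin{theorem}[Kolmogorov, Thapper and \v{Z}ivn\'y~\cite{KTZ}]\label{thm:ktz}
A finite-valued language with a symmetric binary fractional polymorphism has a
symmetric fractional polymorphism of every arity $m\ge2$. The optimal value of
each of its instances can be computed in polynomial time by linear programming.
\end{theorem}

\begin{theorem}[Thapper and \v{Z}ivn\'y~\cite{TZ}]\label{thm:tz}
If a finite-valued core $\Gamma$ does not have property $M$, then
\textup{VCSP}$(\Gamma)$ is NP-hard.
\end{theorem}

The cost function $c$ will enter only through a standard counting argument,
versions of which appear in~\cite{BGG,NSZ}.

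\begin{observation}\label{obs:alt}
Let $G$ be a $\K$-valued function on the subsets of a finite set $J$. Suppose
that $G$ is a sum of functions $G'$, for each of which there is a $j\in J$ with
$G'(T)=G'(T\cup\{j\})$ for all $T$. Then $\sum_{T\subseteq J}(-1)^{|T|}G(T)=0$.
Hence $G(\emptyset)\ne0$ implies that $G(T)\ne0$ for some $T\ne\emptyset$.
\end{observation}

For the rest of this section let $d\ge2$, and let $\omega$ be a probability
distribution on symmetric binary operations on $D$, with support $\Omega$. A
real function $\varphi$ on a power of $D$ is \emph{$\omega$-convex} if
\[2\,\E_{w\sim\omega}\,\varphi(w(x,y))\le\varphi(x)+\varphi(y)
\qquad\text{for all }x,y.\]
We make the following assumption, which Section~\ref{sec:dich} will remove.
\begin{itemize}
\item[(E)] For every $a\in D$ there is an $\omega$-convex function
$h_a\colon D\to\Q_{\ge0}$ that vanishes exactly at $a$.
\end{itemize}
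Taking $x=y=a$ and $\varphi=h_a$ shows that every $w\in\Omega$ is idempotent.
For a point $x$ in a power of $D$ we put $H_x(u)=\sum_ih_{x_i}(u_i)$. This
function is $\omega$-convex and nonnegative, and it vanishes exactly at $x$.

\subsection{Neighbours}

We first single out directions in which $\omega$ behaves as on a two-element
lattice.

\begin{definition}
For $a\in D$ and $\tau\subseteq\Omega$ let $E(a,\tau)$ be the set of all
$b\in D$ such that
\[w(b,a)=b\ \text{ for } w\in\tau,\qquad
w(b,a)=a\ \text{ for } w\in\Omega\setminus\tau.\]
If $b\in E(a,\tau)$ and $b\ne a$, then $(a,b)$ is a \emph{pair of type $\tau$}.
A point $u\ne o$ is a \emph{neighbour of $o\in D^n$ of type $\tau$} if
$u_i\in E(o_i,\tau)$ for all $i$. The \emph{support} of a point $u$ with
respect to $o$ is $\supp u=\{i\colon u_i\ne o_i\}$.
\end{definition}

Note that $a\in E(a,\tau)$ for every $\tau$, and that a pair has at most one
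type. If $(a,b)$ has type $\tau$, then the $\omega$-convexity of $h_a$ and
$h_b$ gives $2\omega(\tau)\le1$ and $2(1-\omega(\tau))\le1$. Hence
\begin{equation}\label{eq:half}
\omega(\tau)=1/2 .
\end{equation}

The next lemma splits an arbitrary point into neighbours by a coordinatewise
rule. The idea of using stationary measures on sets of operations, and
two-element sets on which $\omega$ is submodular, comes from~\cite{TZ}.

\begin{lemma}\label{lem:split}
There is a finite set $V$ of idempotent binary operations on $D$, with weights
$\alpha(t)>0$ and sets $\tau_t\subseteq\Omega$ for $t\in V$, such that the
following holds.
\begin{itemize}
\item[(i)] If $u,o\in D^n$ and $f$ is $\omega$-convex with $f(o)=0$, then
\[\sum_{t\in V}\alpha(t)f(t(u,o))\le f(u).\]
\item[(ii)] We have $t(b,a)\in E(a,\tau_t)$ for all $a,b\in D$. Thus $t(u,o)$
is always equal to $o$ or a neighbour of $o$.
\item[(iii)] For each type $\tau$ of a pair there is a set $V_\tau\subseteq V$
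of total weight $1$ such that all pairs $(a,b)$ of type $\tau$ satisfy
$t(b,a)=b$ for $t\in V_\tau$ and $t(b,a)=a$ for $t\notin V_\tau$. Moreover,
$\tau_t=\tau$ for $t\in V_\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
We regard binary operations as points of $D^{D\times D}$. Let $q(b,a)=b$ and
$p(b,a)=a$ be the two projections. Let $W$ consist of the operations other than
$p$ that arise from $q$ by zero or more steps $t\mapsto w(t,p)$ with
$w\in\Omega$. All of them are idempotent. Define a nonnegative matrix on $W$ by
\[A(t,t')=2\,\omega\bigl(\{w\colon w(t,p)=t'\}\bigr).\]
Call a function $\varphi$ on $D^{D\times D}$ \emph{normalized} if it is
$\omega$-convex and $\varphi(p)=0$. Every normalized $\varphi$ satisfies
$A\varphi\le\varphi$ on $W$. The function $H=H_p$ is normalized and positive on
$W$, so the powers of $A$ are bounded. Let $\alpha$ be a limit point of the row
vectors $\frac1m\sum_{j<m}A^j(q,\cdot)$, and let $V$ be its support. Then
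\[\alpha A=\alpha,\qquad\text{and}\qquad
\sum_{t\in V}\alpha(t)\varphi(t)\le\varphi(q)\ \text{ for normalized }\varphi.\]

Ad (i): Apply the last inequality to $\varphi(t)=f(t(u,o))$, which is
normalized.

Ad (ii): For normalized $\varphi$ we have $\varphi-A\varphi\ge0$ and
$\alpha(\varphi-A\varphi)=0$. Hence $A\varphi=\varphi$ on $V$. Furthermore,
$t\in V$ and $A(t,t')>0$ imply $t'\in V$. It follows that
\[B(t,t')=A(t,t')H(t')/H(t)\]
is a stochastic matrix on $V$ with the positive stationary measure
$\alpha(t)H(t)$. So all communicating classes of $B$ are closed. For normalized
$\varphi$ the function $\varphi/H$ is fixed by $B$, and is therefore constant
on each class.

Take a class, and let $t$ be a member with the smallest value of $H$. The
function $\varphi=H_t-H_t(p)$ is normalized and $\varphi(t)<0$. Every $t'$ in
the class satisfies $\varphi(t')=\varphi(t)H(t')/H(t)\le\varphi(t)$. This means
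that $H_t(t')\le0$, so $t'=t$. Thus all classes are single points, and
$w(t,p)\in\{t,p\}$ for all $t\in V$ and $w\in\Omega$. Claim (ii) follows with
$\tau_t=\{w\colon w(t,p)=t\}$.

Ad (iii): Let $(a,b)$ be a pair of type $\tau$. A step $t\mapsto w(t,p)$
preserves the value $t(b,a)=a$. It preserves the value $t(b,a)=b$ if
$w\in\tau$, and changes it to $a$ otherwise. So $t(b,a)\in\{a,b\}$, and which
case occurs depends only on $t$ and $\tau$. This defines $V_\tau$. Applying (i)
with $n=1$, $o=a$, $u=b$ to $h_a$ and to $h_b-h_b(a)$ shows that the weight of
$V_\tau$ is at most 1 and at least 1. For $t\in V_\tau$ we have
$b\in E(a,\tau_t)$ by (ii), and hence $\tau_t=\tau$.
\end{proof}

\subsection{Merging two neighbours}

Until the end of Section~\ref{sec:pin}, let $f\colon D^n\to\Q$ be injective and
$\omega$-convex, and let $o\in D^n$ satisfy $f(o)=0$. Supports and neighbours
refer to $o$. A point $u$ is \emph{cheap} if $f(u)<0$.

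Fix the type $\tau$ of some pair, and let $Z=\prod_iE(o_i,\tau)$. A
\emph{rule} is a pair $\theta=(w,t)\in\Omega\times V$. It has the weight
$\nu(\theta)=2\omega(w)\alpha(t)$, and it maps $z,y\in Z$ to
\[\theta(z,y)=t(w(z,y),o).\]
The $i$-th entry of this point depends only on $\theta$, $o_i$, $z_i$ and
$y_i$. By Lemma~\ref{lem:split}(i) and $\omega$-convexity,
\begin{equation}\label{eq:merge}
\sum_\theta\nu(\theta)f(\theta(z,y))\le f(z)+f(y).
\end{equation}
The rule $(w,t)$ is \emph{principal} if $w\in\tau$ and $t\in V_\tau$, and
\emph{secondary} otherwise. For a submodular set function and $o=\emptyset$,
these two kinds of rules correspond to union and intersection. Let
$m_i(z_i,y_i)$ be the total weight of the secondary rules with
$\theta(z,y)_i\ne o_i$.

\begin{observation}\label{obs:rules}
The following facts are read off from \eqref{eq:half} and
Lemma~\ref{lem:split}.
\begin{itemize}
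\item[(i)] The principal rules have total weight 1 and map $Z\times Z$ to $Z$.
\item[(ii)] If $\theta$ is principal, then $\theta(z,y)_i=z_i$ when $y_i=o_i$,
and $\theta(z,y)_i=y_i$ when $z_i\in\{o_i,y_i\}$.
\item[(iii)] If $\theta$ is secondary, then $\theta(z,y)$ equals $o$ or is a
neighbour of $o$, possibly of another type. Its support lies in
$\supp z\cap\supp y$.
\item[(iv)] If $y_i\ne o_i$, then $m_i(o_i,y_i)=0$ and $m_i(y_i,y_i)=1$.
\end{itemize}
For the last equality, note that the rules counted by $m_i(y_i,y_i)$ are those
with $w\notin\tau$ and $t\in V_\tau$.
\end{observation}

For $y\in Z$ let $P_y$ be the Markov kernel on $Z$ that moves $z$ to
$\theta(z,y)$, where $\theta$ is a principal rule drawn with probability
$\nu(\theta)$. We want these moves not to increase $f$ on average. This
requires a careful choice of $y$.

\begin{definition}
For each inclusion-minimal set $S$ among the supports of cheap points, the
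\emph{witness} with support $S$ is the neighbour of $o$ with support $S$ that
has the smallest value of $f$.
\end{definition}

Witnesses exist and are cheap. Indeed, by Lemma~\ref{lem:split} a cheap point
$u$ with support $S$ gives a cheap neighbour $t(u,o)$. Its support is contained
in $S$, and so equals $S$ by minimality. Note also that the support of one
witness never contains the support of another.

\begin{lemma}\label{lem:key}
Let $y\in Z$ be a witness with support $S$, and let $\mu$ be a distribution on
$Z$. Suppose that $\E_{z\sim\mu}\,m_i(z_i,y_i)\le1$ for at least one $i\in S$.
Then
\[\E_\mu(P_yf-f)\le0.\]
If equality holds, then $\E_{z\sim\mu}\,m_i(z_i,y_i)=1$ for every $i\in S$.
\end{lemma}

\begin{proof}
Let $u=\theta(z,y)$ for a secondary rule $\theta$. By
Observation~\ref{obs:rules}(iii) there are three cases.
\begin{itemize}
\item If $u=o$, then $f(u)=0$.
\item If $\emptyset\ne\supp u\subsetneq S$, then $f(u)>0$, because $S$ is
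minimal and $f$ is injective.
\item If $\supp u=S$, then $f(u)\ge f(y)$ by the choice of $y$.
\end{itemize}
Let $s(z)$ be the total weight of the secondary rules in the third case. Then
\eqref{eq:merge} gives
\[P_yf(z)-f(z)\le(1-s(z))f(y),\]
with strict inequality if the second case occurs for some rule. We have
$s(z)\le m_i(z_i,y_i)$ for all $i\in S$, so $\E_\mu s\le1$. Since $f(y)<0$, the
first claim follows.

In the case of equality we have $\E_\mu s=1$, and the second case does not
occur for any $z$ in the support of $\mu$. For these $z$ we get
$m_i(z_i,y_i)=s(z)$ for all $i\in S$.
\end{proof}

\subsection{Merging many witnesses}

Lemma~\ref{lem:key} turns a bound at one coordinate into an equality at all
coordinates of the witness. This allows an induction, provided that the
witnesses are ordered suitably.

\begin{definition}
The \emph{head} of a witness $y$ is the smallest index $i\in\supp y$. The
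\emph{class} of $y$ is the pair $(o_i,y_i)$, where $i$ is the head.
\end{definition}

There are fewer than $d^2$ classes, and all witnesses of one class have the
same type. For a distribution $\mu$ on $D^n$ we denote the distribution of the
$i$-th coordinate by $\mu_i$.

\begin{proposition}\label{prop:family}
Let $y^1,\ldots,y^N$ be the witnesses of one class, with supports
$S_1,\ldots,S_N$. There is a set $\mathcal Q$ of at most $3\,d!$ distributions
on $D$, containing all point masses, and there are distributions $\mu^T$ on
$D^n$, one for each $T\subseteq[N]$, with the following properties.
\begin{itemize}
\item[(i)] $\mu^\emptyset$ is the point mass at $o$, and $\E_{\mu^T}f<0$ for
$T\ne\emptyset$.
\item[(ii)] The marginal $\mu^T_i$ depends on $T$ only through the set
$\{l\in T\colon i\in S_l\}$.
\item[(iii)] $\mu^T_i\in\mathcal Q$ for all $T$ and $i$.
\end{itemize}
\end{proposition}

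\begin{proof}
Let $\tau$ be the common type, and write $P_l=P_{y^l}$. We number the witnesses
so that their heads are non-increasing. Then
\begin{equation}\label{eq:head}
y^l_i\in\{o_i,y^j_i\}\qquad\text{if $l\le j$ and $i$ is the head of $y^j$.}
\end{equation}
Indeed, either the head of $y^l$ is larger than $i$, or it equals $i$ and the
two witnesses agree there because they have the same class.

Fix rates $\varepsilon_1,\ldots,\varepsilon_N>0$. For $T\subseteq[N]$ and
$j\in T$, consider the continuous-time Markov chain on $Z$ with generator
\[L_j=\sum_{l\in T,\ l\le j}\varepsilon_l(P_l-\mathrm{Id}).\]
We start at $o$ and go through the elements $j$ of $T$ in increasing order. In
\emph{stage $j$} we run the chain $L_j$ from the current distribution and pass
to its limit distribution $\pi_j$, which is stationary for $L_j$. Let $\pi^T$
be the distribution after the last stage.

The rules act coordinatewise, so each coordinate evolves as a Markov chain of
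its own. On coordinate $i$ the kernel $P_l$ acts by a stochastic matrix that
depends only on $o_i$ and $y^l_i$. By Observation~\ref{obs:rules}(ii) this
matrix is the identity if $i\notin S_l$. For $i\notin S_j$ the marginal at $i$
is therefore already stationary when stage $j$ begins, and it stays constant
throughout that stage. It follows that $\pi^T$ has property (ii).

\emph{Step 1: the expected value of $f$.} Let $T\neq\emptyset$ and
$j_0=\min T$. We prove by induction on $j\in T$ that
\begin{align}
\E_{\pi_j}f&\le f(y^{j_0}),\label{eq:ind1}\\
\E_{z\sim\pi_j}\,m_i(z_i,y^l_i)&=1\qquad
\text{for all $l\in T$ with $l\le j$ and all $i\in S_l$.}\label{eq:ind2}
\end{align}
By Observation~\ref{obs:rules}(ii), $\pi_{j_0}$ is the point mass at $y^{j_0}$.
So both claims hold for $j_0$, by Observation~\ref{obs:rules}(iv).

Let $j>j_0$, and let $\mu$ be the distribution at any time of stage $j$,
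including the limit. We check the hypothesis of Lemma~\ref{lem:key} for $\mu$
and each $y^l$ with $l\in T$, $l\le j$.
\begin{itemize}
\item For $l<j$ choose $i\in S_l\setminus S_j$. The marginal $\mu_i$ is the
same as at the end of the previous stage. Hence $\E_\mu\,m_i(z_i,y^l_i)=1$ by
the induction hypothesis.
\item For $l=j$ let $i$ be the head of $y^j$. By \eqref{eq:head} and
Observation~\ref{obs:rules}(ii), coordinate $i$ has never left the set
$\{o_i,y^j_i\}$. Hence $\E_\mu\,m_i(z_i,y^j_i)\le1$ by
Observation~\ref{obs:rules}(iv).
\end{itemize}
So every term of
\[\E_\mu(L_jf)=\sum_{l\in T,\ l\le j}\varepsilon_l\,\E_\mu(P_lf-f)\]
is nonpositive. The left-hand side is the time derivative of the expected value
of $f$, and \eqref{eq:ind1} follows. For $\mu=\pi_j$ the left-hand side is
zero, so every term is zero. The equality case of Lemma~\ref{lem:key} now gives
\eqref{eq:ind2}.

\emph{Step 2: separating the rates.} Put $\varepsilon_l=\delta^{(d+1)^l}$. Let
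$\delta$ tend to $0$ along a sequence for which all $\pi^T$ converge, and let
$\mu^T$ be the limits. The bound \eqref{eq:ind1} does not depend on $\delta$,
so (i) holds. Property (ii) also passes to the limit.

To prove (iii), fix $T$, a coordinate $i$ and a stage $j$, and put $a=o_i$. Let
$b_1,\ldots,b_r$ be the distinct labels other than $a$ among the $y^l_i$ with
$l\in T$, $l\le j$. We list them in the order of their first occurrences
$l_1<\cdots<l_r$. Coordinate $i$ has the generator
\[L=\sum_{g=1}^r\lambda_g(P_{a,b_g}-\mathrm{Id}),\qquad
\lambda_g=(1+o(1))\,\varepsilon_{l_g},\]
where $P_{a,b}$ is a stochastic matrix on $E(a,\tau)$ that depends only on $a$
and $b$. The stage multiplies the marginal by the idempotent matrix
\[\Pi=\lim_{\xi\to\infty}e^{\xi L}
=\lim_{\sigma\downarrow0}\sigma(\sigma\,\mathrm{Id}-L)^{-1}.\]
The multiplicity $\kappa$ of the eigenvalue 0 of $L$ is the number of closed
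communicating classes. It is the same for all positive
$\lambda_1,\ldots,\lambda_r$. By Cramer's rule, $\Pi$ is the coefficient of
$\sigma^{\kappa-1}$ in the adjugate of $\sigma\,\mathrm{Id}-L$, divided by the
coefficient of $\sigma^\kappa$ in its determinant. So each entry of $\Pi$ is a
quotient of two polynomials in $\lambda_1,\ldots,\lambda_r$ of degree at most
$d$. These polynomials depend only on $(a,b_1,\ldots,b_r)$.

The monomial $\prod_g\lambda_g^{e_g}$ is asymptotic to $\delta$ raised to the
power $\sum_ge_g(d+1)^{l_g}$. Since $e_g\le d$, these powers are distinct for
distinct monomials. They are ordered lexicographically by $(e_r,\ldots,e_1)$,
whatever the values of $l_1<\cdots<l_r$. Each nonzero polynomial thus has a
dominant monomial that does not depend on these values. As the entries of $\Pi$
are bounded, $\Pi$ converges for $\delta\to0$ to an idempotent matrix
$\Pi(a,b_1,\ldots,b_r)$ that depends only on the indicated labels. For $r=0$ it
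is the identity.

Consecutive stages with the same list of labels have the same idempotent limit.
So if $b_1,\ldots,b_r$ is the list in the last stage, then $\mu^T_i$ is row $a$
of the matrix
\[\Pi(a,b_1)\,\Pi(a,b_1,b_2)\cdots\Pi(a,b_1,\ldots,b_r).\]
There are fewer than $3\,d!$ sequences $(a,b_1,\ldots,b_r)$ of distinct labels,
and those with $r=0$ give the point masses. This proves (iii).
\end{proof}

\subsection{Rounding and pinning}

The distributions $\mu^T$ may have large supports. Their few marginals allow us
to replace them by boundedly many points. Let $\mathcal R$ be the set of all
maps $\rho\colon\mathcal Q\to D$ that send the point mass at $a$ to $a$, for
every $a\in D$. Then $|\mathcal R|\le d^{3\,d!}$. For a distribution $\mu$ with
marginals in $\mathcal Q$ we write
$\rho(\mu)=(\rho(\mu_1),\ldots,\rho(\mu_n))$.

\begin{lemma}\label{lem:round}
If $\mu$ has all its marginals in $\mathcal Q$ and $\E_\mu f<0$, then
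$\rho(\mu)$ is cheap for some $\rho\in\mathcal R$.
\end{lemma}

\begin{proof}
There is a rational distribution $\mu'$ with the same support as $\mu$ such
that $\E_{\mu'}f<0$, and $\mu'_i=\mu'_j$ whenever $\mu_i=\mu_j$. Indeed, these
conditions form a rational system of linear equations and strict inequalities,
and $\mu$ solves it. Write $\mu'$ as the uniform distribution on a list
$x^1,\ldots,x^m$ with $m\ge2$, repetitions allowed.

By Theorem~\ref{thm:ktz}, the language $\{f\}\cup\{h_a\colon a\in D\}$ has a
symmetric fractional polymorphism of arity $m$. It is idempotent because of the
functions $h_a$. For some operation $w$ in its support, the point
$w(x^1,\ldots,x^m)$ is cheap. By symmetry, its $i$-th entry depends only on
$\mu'_i$, and hence only on $\mu_i$. This entry is $a$ if $\mu_i$ is the point
mass at $a$. So the point has the form $\rho(\mu)$.
\end{proof}

We can now prove the main result of this section.

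\begin{theorem}[Pinning theorem]\label{thm:pin}
Suppose that $\omega$ satisfies \textup{(E)}. Let $f\colon D^n\to\Q$ be
injective and $\omega$-convex, and let $c\colon D^n\to\K$ have order $k$. If
$o$ is the optimal solution of \eqref{eq:P}, then there is a set
$I\subseteq[n]$ with
\[|I|\le k\,d^{\,3\,d!+2}\]
such that $o$ minimizes $f$ over all $x\in D^n$ with $x_I=o_I$.
\end{theorem}

\begin{proof}
We may assume that $f(o)=0$. Then $c(o)\ne0$, and $c$ vanishes at every cheap
point. We claim that for each class there is a set of at most $k\,d^{3\,d!}$
coordinates that meets the supports of all witnesses of this class.

Suppose that this fails for some class, and apply
Proposition~\ref{prop:family} to it. Define
\[G(T)=\prod_{\rho\in\mathcal R}c\bigl(\rho(\mu^T)\bigr),\qquad T\subseteq[N].\]
Then $G(\emptyset)=c(o)^{|\mathcal R|}\ne0$. For $T\ne\emptyset$ one of the
points $\rho(\mu^T)$ is cheap by Lemma~\ref{lem:round}, so $G(T)=0$.

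On the other hand, expanding the product writes $G$ as a sum of terms, each of
which depends on the marginals $\mu^T_i$ at no more than $k|\mathcal R|$
coordinates $i$. By assumption some $S_l$ avoids all these coordinates. By
Proposition~\ref{prop:family}(ii), the term does not depend on whether
$l\in T$. This contradicts Observation~\ref{obs:alt} and proves the claim.

Let $I$ be the union of the sets from the claim over all classes. The support
of each cheap point contains the support of a witness, and therefore meets $I$.
So no cheap point agrees with $o$ on $I$.
\end{proof}


\section{The COVP for finite-valued languages}\label{sec:dich}

\subsection{Dominated labels}

Let $\Gamma$ be any finite-valued language on $D$. Let $\Gamma^*$ be the finite
language obtained from it by substituting labels for variables and identifying
variables in all possible ways. An idempotent fractional polymorphism of
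$\Gamma$ is also one of $\Gamma^*$. The reduction below is a variant of the
usual passage to a core with constants, cf.~\cite{HKP,TZ}.

\begin{definition}
A distribution $\eta$ on $D$ \emph{dominates} the label $a$ if
$\E_\eta\gamma\le\gamma(a)$ for all unary $\gamma\in\Gamma^*$.
\end{definition}

Fix an inclusion-minimal set $C\subseteq D$ such that each $a\in D$ is
dominated by a distribution $\eta_a$ on $C$. For $a\in C$ we take $\eta_a$ to
be the point mass at $a$. Let $\Gamma'$ be the language on $C$ consisting of
the restrictions of the functions in $\Gamma^*$.

We write $x[T\leftarrow b]$ for the point obtained from $x$ by giving the label
$b$ to all variables in $T$. Let $f$ be an instance of $\Gamma^*$. Up to a
constant, $b\mapsto f(x[T\leftarrow b])$ is a nonnegative combination of unary
functions in $\Gamma^*$. Hence
\begin{equation}\label{eq:dom}
\E_{b\sim\eta_a}f(x[T\leftarrow b])\le f(x)\qquad
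\text{if $x_i=a$ for all $i\in T$.}
\end{equation}
Let $e\colon D\to C$ be the random map whose values $e(a)\sim\eta_a$ are
independent. Applying \eqref{eq:dom} once for each $a\notin C$ gives
\begin{equation}\label{eq:retract}
\E f(e(x))\le f(x)\qquad\text{for all }x.
\end{equation}

\begin{lemma}\label{lem:core}
\begin{itemize}
\item[(i)] For each $a\in C$ there is a function $h_a\colon C\to\Q_{\ge0}$ that
vanishes exactly at $a$ and is, up to a constant, a nonnegative combination of
unary functions in $\Gamma'$. In particular, $\Gamma'$ is a core.
\item[(ii)] $\Gamma$ has property $M$ if and only if $\Gamma'$ has property $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad (i): This is trivial if $|C|=1$. Otherwise, no distribution on
$C\setminus\{a\}$ dominates $a$, since substituting it for $a$ in all $\eta_b$
would contradict the minimality of $C$. By the minimax theorem, some
nonnegative rational combination of the unary functions is strictly smaller at
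$a$ than at all other labels of $C$. Subtracting a constant gives $h_a$. A
unary fractional polymorphism of $\Gamma'$ does not increase any $h_a$, so it
is supported on the identity.

Ad (ii): Suppose that a random operation $w$ shows that $\Gamma$ has property
$M$. By \eqref{eq:retract}, the random operation $(a,b)\mapsto e(w(a,b))$ on
$C$ shows the same for $\Gamma'$.

Conversely, let $w'$ be such a random operation for $\Gamma'$. Put $w(a,a)=a$,
and $w(a,b)=w'(e(a),e(b))$ for $a\ne b$. This operation is idempotent and
symmetric. Given $\gamma\in\Gamma$ and arguments $x,y$, substitute the common
label into $\gamma$ at every position where $x$ and $y$ agree. This gives a
function $\gamma'\in\Gamma^*$ of the remaining entries $x',y'$. By
\eqref{eq:retract},
\[2\,\E\,\gamma(w(x,y))\le\E\,\gamma'(e(x'))+\E\,\gamma'(e(y'))
\le\gamma(x)+\gamma(y).\qedhere\]
\end{proof}

The side constraint $c(x)\ne0$ can force the use of labels outside $C$, but
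only in a few places.

\begin{lemma}\label{lem:few}
Let $f$ be an instance of $\Gamma$, and let $c$ have order $k$. If
\eqref{eq:P} is feasible, then it has an optimal solution with at most $kd^2$
entries outside $C$.
\end{lemma}

\begin{proof}
Choose an optimal solution $x$ with as few entries outside $C$ as possible.
Suppose that $J=\{i\colon x_i=a\}$ has more than $kd$ elements for some
$a\notin C$. Put
\[G(T)=\prod_{b\in C}c(x[T\leftarrow b]),\qquad T\subseteq J.\]
Each term in the expansion of $G$ involves at most $kd$ elements of $J$, and
$G(\emptyset)\ne0$. By Observation~\ref{obs:alt} we have $G(T)\ne0$ for some
$T\ne\emptyset$. So all points $x[T\leftarrow b]$ with $b\in C$ are feasible
for \eqref{eq:P}. By \eqref{eq:dom} one of them is optimal, which contradicts
the choice of $x$.
\end{proof}

\subsection{The tractable case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:core}, $\Gamma'$ has a symmetric binary fractional
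polymorphism $\omega$, and $\omega$ satisfies (E) on $C$. A generic positive
rational combination $h$ of the functions $h_a$ is injective on $C$, because
$h_a(a)\ne h_a(b)$ for $a\ne b$. We order $C$ by the values of $h$. Put
\[K=kd^2+k\,d^{\,3\,d!+2}.\]
For each $I\subseteq[n]$ with $|I|\le K$ and each $p\in D^I$, let $x(I,p)$ be
the lexicographically first minimizer of $f$ on
\[\{x\colon x_I=p,\ x_i\in C\text{ for all }i\notin I\}.\]
Let $\T$ be the set of all these points. There are at most $(nd+1)^K$ of them.
Fixing variables in $f$ yields an instance of $\Gamma'$ on the remaining
variables. By Theorem~\ref{thm:ktz} we can therefore compute $x(I,p)$ in
polynomial time, one coordinate after the other.

Ad (a): Take an optimal solution $x$ as in Lemma~\ref{lem:few}, and let
$I_0=\{i\colon x_i\notin C\}$. If $|C|=1$, then $x=x(I_0,x_{I_0})$ and we are
done. Otherwise fix the variables in $I_0$ to their values in $x$, and restrict
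the other variables to $C$. This turns $f$ into an $\omega$-convex function
$f'$, and $c$ into a function $c'$ of order $k$. For a sufficiently small
rational $\zeta>0$, the function
\[\tilde f(u)=f'(u)+\sum_{i\notin I_0}\zeta^{\,i}h(u_i)\]
orders the points first by $f'$ and then lexicographically. It is injective and
$\omega$-convex.

Let $o$ minimize $\tilde f$ subject to $c'\ne0$. Together with $x_{I_0}$ it
forms an optimal solution $x^*$ of \eqref{eq:P}. Theorem~\ref{thm:pin}, applied
on the domain $C$, gives a set $I_1$ of at most $k\,d^{3\,d!+2}$ coordinates
such that $o$ minimizes $\tilde f$ among the points that agree with it on
$I_1$. Hence $x^*=x(I,x^*_I)$ for $I=I_0\cup I_1$, and $x^*\in\T$.

Ad (b): Suppose that $c$ is equal to $\lambda$ on $\T\cap\F(f,\beta)$, and that
$c(x)\ne\lambda$ for some $x\in\F(f,\beta)$. By (a) for the function
$c-\lambda$, there is a point $x^*\in\T$ with $c(x^*)\ne\lambda$ and
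$f(x^*)\le f(x)\le\beta$. This is a contradiction. The converse is trivial.
\end{proof}

\subsection{The hard case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Note that $d\ge2$, since every language on one label has property $M$. By
Lemma~\ref{lem:core} and Theorem~\ref{thm:tz}, VCSP$(\Gamma')$ is NP-hard. By
\eqref{eq:retract}, an instance of $\Gamma'$ has the same optimal value as the
corresponding instance of $\Gamma^*$ on $D$. In the latter, replace each
substituted label $a$ by a new variable $v_a$. We obtain an instance $f$ of
$\Gamma$ for which we have to compute
\begin{equation}\label{eq:hard}
\min\{f(x)\colon v_a=a\text{ for all }a\in D\}.
\end{equation}
Add a further variable $u$ that does not occur in $f$, fix $a_0\in D$, and put
\[c=[u=a_0]\prod_{a\in D}[v_a=a].\]
Here a bracket is 1 if the statement in it holds and 0 otherwise. The function
$c$ has order $d+1$, and \eqref{eq:P} has the value \eqref{eq:hard}. Moreover,
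$c$ fails to have the COVP on $\F(f,\beta)$ exactly if \eqref{eq:hard} is at
most $\beta$. So a test for the COVP computes \eqref{eq:hard} by binary search.
This settles the case $k>d$.

If $\Gamma$ is a core, then VCSP$(\Gamma)$ itself is NP-hard by
Theorem~\ref{thm:tz}. The same argument then works with $c=[u=a_0]$, which has
order 1.
\end{proof}

For languages that are not cores, the tractability of VCSP$(\Gamma)$ is not the
right criterion.

\begin{example}
Let $D=\{0,1\}$, and let $\Gamma$ consist of the function
$\gamma(x,y,z)=z\cdot[x=y]$. Every instance is minimized by the zero vector.
If all terms share the same variable $z$, then the side constraint $z\ne0$
turns the instance into the maximum cut problem.
\end{example}


\section{Congruence constraints and other consequences}\label{sec:cong}

The first consequence extends Theorem~\ref{thm:nsz}, for functions given as
sums of terms of bounded arity, from submodular set functions to all
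finite-valued languages with property $M$.

\begin{corollary}\label{cor:cong}
Fix a finite-valued language $\Gamma$, a prime power $m$ and integers
$k,r\ge1$. Consider the problem of minimizing an instance $f$ of $\Gamma$
subject to
\[(c_1(x),\ldots,c_r(x))\bmod m\ \in\ R,\]
where $R\subseteq\mathbb Z_m^r$ and each $c_j$ is a given sum of integer-valued
terms in at most $k$ variables.
\begin{itemize}
\item[(i)] If $\Gamma$ has property $M$, the problem is solvable in polynomial
time.
\item[(ii)] If $\Gamma$ does not have property $M$, and $m>d$ or $\Gamma$ is a
core, the problem is NP-hard already for $k=r=1$.
\end{itemize}
\end{corollary}

\begin{proof}
Ad (i): Let $m$ be a power of the prime $q$. We use the usual translation of
congruences into polynomials, cf.~\cite{BGG}. After reducing its coefficients
modulo $m$, we may write $c_j$ as a sum of terms $[x_I=p]$ with $|I|\le k$,
repetitions allowed. Then $\binom{c_j}{s}$ is the $s$-th elementary symmetric
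polynomial in these terms, so it has order $ks$. By Lucas' theorem, the digit
of $c_j$ at position $g$ in base $q$ is $\binom{c_j}{q^g}$ modulo $q$.

The indicator function of the side constraint depends only on the digits with
$q^g<m$. It is a polynomial over $\mathbb F_q$ of degree at most $q-1$ in each
of them, and hence has order $rk(m-1)$. By Theorem~\ref{thm:main}(i) it
suffices to compute the test set for this order and to return its best point
that satisfies the side constraint. If there is no such point, the problem is
infeasible.

Ad (ii): If $\Gamma$ is a core, use Theorem~\ref{thm:tz} and a trivial
congruence. If $m>d$, the conditions in \eqref{eq:hard} are equivalent to
$\sum_{a\in D}[v_a=a]\equiv d\pmod m$.
\end{proof}

An instance has the COVP on $D^n$ if it takes only one value. The next
statement concerns a fixed number of values. For cuts in graphs, such questions
were studied by Vazirani and Yannakakis~\cite{VY}.

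\begin{corollary}\label{cor:values}
Let $\Gamma$ have property $M$, and fix $\ell$. The $\ell$ smallest distinct
values of an instance of $\Gamma$, or all its values if there are fewer, can be
computed in polynomial time, together with points that attain them.
\end{corollary}

\begin{proof}
If $\lambda_1,\ldots,\lambda_j$ are the $j$ smallest values, then the next one
is the optimal value of \eqref{eq:P} for $c=\prod_{i\le j}(f-\lambda_i)$. The
order of $c$ is at most $\ell$ times the largest arity in $\Gamma$.
\end{proof}

Finally, we obtain all admissible transformations of a budgeted problem.

\begin{corollary}\label{cor:adm}
Let $\Gamma$ have property $M$, and fix $k$. Given an instance $f$ and a budget
$\beta$, one can compute in polynomial time a basis of the space of rational
cost functions of order $k$ that have the COVP on $\F(f,\beta)$.
\end{corollary}

\begin{proof}
The functions of order $k$ have a basis of polynomial size, consisting of the
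terms $[x_I=p]$ with $|I|\le k$ in which $p$ avoids one fixed label. By
Theorem~\ref{thm:main}(i), the desired space is cut out by the linear equations
$c(x)=c(y)$ with $x,y\in\T\cap\F(f,\beta)$.
\end{proof}

Let us add that Theorem~\ref{thm:pin} does not require $f$ to be a sum of terms
of bounded arity. For example, bisubmodular functions on $\{-1,0,1\}^n$ satisfy
(E) with $h_0(x)=|x|$ and $h_{\pm1}(x)=1\mp x$. They can be minimized in
polynomial time when given by a value oracle~\cite{FI}. The construction of
$\T$, with $C=D$, therefore gives Theorem~\ref{thm:main}(i) and
Corollary~\ref{cor:cong}(i) for these functions in the oracle model as well.


\section{Conclusion}

We determined the finite-valued languages for which the COVP under a budget
constraint can be recognized in polynomial time for costs of every fixed order.
Unless P${}={}$NP, they are exactly the languages with an idempotent symmetric
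binary fractional polymorphism. The same condition governs minimization under
congruences modulo prime powers. In the tractable case, one test set serves all
budgets, all fields and all cost functions of the given order.

Our results are limited to finite-valued languages. Tractability is also
understood for languages whose functions may take the value
$\infty$~\cite{KKR}. These need not have symmetric fractional polymorphisms, on
which Lemma~\ref{lem:round} depends.

\begin{question}
Does Theorem~\ref{thm:main}(i) hold for every tractable language with values in
$\Q\cup\{\infty\}$ that allows variables to be fixed to arbitrary labels?
\end{question}

We also do not treat moduli with several prime factors, or the hardness side
for $k\le d$ when $\Gamma$ is not a core. Finally, we made no attempt to
optimize the dependence on $d$ in Theorem~\ref{thm:pin}, and it would be useful
to know its true growth.


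\end{document}
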